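\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\T}{\operatorname{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sn}[1]{\|#1\|_{(s)}}

\title{A curse of dimensionality in the instruments for smoothing splines instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact exponents of the rates of convergence of smoothing splines instrumental regression with several instruments. In our design, a scalar regressor depends linearly, modulo one, on $p\ge2$ Gaussian instruments, the degree of ill-posedness is $a>1/2$, and the function has $s\ge2$ derivatives, the last of which is penalized. The minimax exponent is $r_*=s/(2s+2a+1)$ for every $p$. Over all positive semidefinite weightings of the residuals built from the instruments, which include one-step criteria and linear first-stage smoothers, the best exponent is $\min\{r_*,s/(s+2a+p)\}$. For the one-step estimator with a fixed kernel whose spectral density decays regularly at order $2b\le4p$, it is $\min\{r_*,2s/(2s+4a+4b+1)\}$. Hence, in this design, cubic splines can be minimax with two instruments, can be so with three if a bandwidth is added, and cannot with four or more. Using an estimated index as the instrument restores the minimax rate.
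\end{abstract}

\section{Introduction}

Our subject is the instrumental regression
\begin{equation}\label{model}
Y=g_0(Z)+\varepsilon,\qquad E[\varepsilon|W]=0,
\end{equation}
with one endogenous regressor $Z\in[0,1]$ and instruments $W\in\R^p$. The unknown $g_0$ is a function of one variable, while the conditional expectations that identify it are functions of $p$ variables. Two-step methods estimate the latter first, see Newey and Powell (2003), Blundell et al.\ (2007), Darolles et al.\ (2011), and Gagliardini and Scaillet (2012). They thus begin with a problem that can be harder than the one they are meant to solve.

Beyhum, Lapenta, and Lavergne (2023), hereafter BLL, propose to skip this step. They add a roughness penalty to the integrated moment criterion of Bierens (1982), and obtain a cubic spline with a single tuning parameter. Criteria of the same kind are used by Zhang et al.\ (2023), Florens and Lapenta (2022), and Girard and Lapenta (2026). The rates proved by BLL do not involve $p$ explicitly. They rest on a source condition for an operator that includes the kernel of the criterion, and BLL leave their optimality open. This raises the question that matters most for the method: does one escape the dimension of the instruments by not smoothing on them?

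We show that one does not, and we compute the loss. We work in a design that should be favorable, with Gaussian instruments and a first stage that is linear modulo one. The problem is mildly ill-posed of degree $a$, the function has $s\ge2$ derivatives, and the $s$-th derivative is penalized. The minimax rate in $L^2$ is then $n^{-r_*}$ with $r_*=s/(2s+2a+1)$, whatever $p$. Our main results for $p\ge2$ are as follows.

First, we consider all estimators that add the penalty to a nonnegative quadratic form in the residuals whose matrix is built from the instruments. Nothing else is assumed about this matrix. It may come from a kernel with or without a bandwidth, or from a series, local polynomial, or kernel ridge first stage. The best exponent in this class is exactly $\min\{r_*,s/(s+2a+p)\}$. The lower bound persists if an oracle chooses among $n^{o(1)}$ such estimators.

Second, we consider a fixed kernel, as BLL do. If its spectral density decays regularly at order $2b$, with $b\le2p$, the best exponent over all penalty levels is exactly $\min\{r_*,2s/(2s+4a+4b+1)\}$. Integrability of the spectral density forces $b>p/2$, and this is how the dimension enters the source condition.

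Together, these results locate two thresholds. A suitable fixed kernel is minimax if $p\le s$. If $p=s+1$, no fixed kernel with a spectral density bounded below near the origin is minimax, but a kernel with a bandwidth is. If $p\ge s+2$, no estimator in the class is. The loss is due to the estimators, since we also show that the one-step spline applied to an estimated index attains $r_*$ for all $p$.

The benchmark $r_*$ is the classical one of Hall and Horowitz (2005) and Chen and Reiss (2011). Proofs that it is attained use conditions that make the first stage harmless. For instance, Chen and Christensen (2018) take the number of instrument functions proportional to the number of regressor functions, and Meunier et al.\ (2024) allow for a larger first-stage sample. Kim et al.\ (2025) show that methods with fixed features can be suboptimal when $g_0$ is spatially inhomogeneous. That mechanism is absent here, as $g_0$ lies in a Sobolev ball. We know of no earlier matching upper and lower bounds that give the dependence on $p$ for either of our two classes.

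Two classical ideas underlie the proofs. One is the bias and the second-order variance that many instruments cause in linear models, see Nagar (1959), Bekker (1994), and Carrasco (2012), as well as Bibaut et al.\ (2024) for a nonparametric model with discrete instruments. The other is that a fixed linear space cannot approximate ridge functions in all directions, see Barron (1993). The new difficulty is to reason on an arbitrary weighting matrix and an arbitrarily small penalty, where the usual expansions of the estimator are not available.

Section \ref{sec:setup} describes the estimators and the design. Section \ref{sec:main} states the rates, Section \ref{sec:index} treats the estimated index, and Section \ref{sec:end} concludes. All proofs are in the appendices.

\section{Estimators and design}\label{sec:setup}

\subsection{General formulation}

We observe a random sample $(Y_i,Z_i,W_i)$, $i=1,\dots,n$, from (\ref{model}). Fix an integer $s\ge2$. Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and let $\G$ be the Sobolev space of functions with $\sn{g}:=\|g^{(s)}\|<\infty$. A \emph{weighting matrix} is a symmetric positive semidefinite $n\times n$ matrix $\Omega$ that is a measurable function of $W_1,\dots,W_n$. It defines
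\begin{equation}\label{est}
\widehat g_\Omega\in\arg\min_{g\in\G}\ \sum_{i,l}\bigl(Y_i-g(Z_i)\bigr)\Omega_{il}\bigl(Y_l-g(Z_l)\bigr)+\sn{g}^2 .
\end{equation}
If there are several minimizers, we take the one with the smallest $L^2$ norm, so that the estimator is linear in the $Y_i$'s. The penalty level is absorbed in $\Omega$.

The one-step estimator corresponds to
\begin{equation}\label{onestep}
\Omega_{il}=\frac{\omega(W_i-W_l)}{n^2\lambda},\qquad \omega(w)=\int e^{\ii t^\top w}\,d\mu(t),
\end{equation}
where $\lambda>0$ and $\mu$ is a symmetric probability measure. We denote it by $\widehat g_{\omega,\lambda}$. For $s=2$, this is the estimator of BLL. A two-step estimator that smooths the residuals with a matrix $H$ computed from the instruments corresponds to $\Omega=H^\top H/(n\lambda)$.

\subsection{A linear first stage}

\begin{assumption}\label{as:design}
(a) $W\sim N(0,I_p)$ with $p\ge2$. (b) $Z=(\theta^\top W+V)\bmod 1$, where $\theta$ lies in a closed ball $\Theta\subset\R^p\setminus\{0\}$ of positive radius. (c) $V$ is independent of $W$, and has a density on $[0,1]$ that is bounded and bounded away from zero. (d) The coefficients $q_k=E[e^{2\pi\ii kV}]$ satisfy $|q_k|\asymp(1+|k|)^{-a}$ for some $a>1/2$.
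\end{assumption}

Exponential and Laplace errors, taken modulo one, give $a=1$ and $a=2$. The reduction modulo one keeps $Z$ in $[0,1]$ and makes the operator explicit, since
\begin{equation}\label{diag}
E[e^{2\pi\ii kZ}|W]=q_k\,e^{2\pi\ii k\theta^\top W}.
\end{equation}
In particular, completeness holds and the degree of ill-posedness does not depend on $p$.

We fix $\Theta$ and the law of $V$. Let $\mathcal P$ be the set of laws that satisfy (\ref{model}) and Assumption \ref{as:design} with
\[
\theta\in\Theta,\qquad \sn{g_0}\le1,\qquad E[\varepsilon^2|W]\le1 .
\]
An estimator $\widehat g$ \emph{attains the exponent} $r$ if $\|\widehat g-g_0\|=O_p(n^{-r})$ uniformly over $\mathcal P$. A weighting matrix may be chosen with full knowledge of $\mathcal P$, but not of $\theta$.

\section{Asymptotic analysis}\label{sec:main}

\subsection{Arbitrary weighting}

Our upper bounds use kernels of the following type.

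\begin{assumption}\label{as:kernel}
The measure $\mu$ has a positive density, also written $\mu$, with $\mu(t+t')\le C\mu(t)(1+|t'|)^C$ for some $C$ and all $t,t'$. For some $b>p/2$, $\mu(u\theta)\asymp(1+|u|)^{-2b}$ uniformly in $u\in\R$ and $\theta\in\Theta$.
\end{assumption}

The Mat\'ern kernels, $\mu(t)\propto(1+|t|^2)^{-b}$, give every $b>p/2$. The product of Laplace densities, one of the choices listed by BLL, gives $b=p$ if $\Theta$ does not meet the coordinate hyperplanes. Define
\[
r_*=\frac{s}{2s+2a+1},\qquad
\bar r=\min\Bigl\{r_*,\frac{s}{s+2a+p}\Bigr\},\qquad
r_b=\min\Bigl\{r_*,\frac{2s}{2s+4a+4b+1}\Bigr\}.
\]

\begin{theorem}\label{th:all}
Let Assumption \ref{as:design} hold.

(a) For any sets $\mathcal O_n$ of $n^{o(1)}$ weighting matrices and any $r>\bar r$,
\[
\sup_{P\in\mathcal P}P\Bigl(\min_{\Omega\in\mathcal O_n}\|\widehat g_\Omega-g_0\|>n^{-r}\Bigr)\to1 .
\]

(b) Let $\omega$ satisfy Assumption \ref{as:kernel} and $J=n^{\bar r/s}$. The estimator (\ref{onestep}) with kernel $\omega(J\,\cdot)$ and $\lambda=J^{-2s-2a-p}$ attains the exponent $\bar r$.
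\end{theorem}

The proof of (a) uses Assumption \ref{as:design}(a) only through the boundedness of the density of $W$. The ball $\Theta$ can be as small as one likes.

Here is a heuristic reading of the exponent. An error of order $J^{-s}$ requires recovering the frequencies of $g_0$ up to $J$. By (\ref{diag}), about $J$ instrument functions are useful for this. Since $\theta$ is unknown, $\Omega$ must give comparable weight to about $J^p$ functions. At frequency $J$, the concentration parameter is $nJ^{-2a}$, so the many-instruments bias is $J^{p+2a}/n$. Balancing it with $J^{-s}$ gives $s/(s+2a+p)$. Part (a) shows that no choice of $\Omega$ improves on this balance.

\subsection{Fixed kernels}

\begin{theorem}\label{th:fixed}
Let Assumption \ref{as:design} hold, and let $\omega$ not depend on $n$.

(a) Suppose that $\mu$ has a density bounded away from zero near the origin, and set $b=p/2$. Alternatively, suppose that Assumption \ref{as:kernel} holds with $b\le2p$. Then, for any sets $\Lambda_n\subset(0,\infty)$ with $n^{o(1)}$ elements and any $r>r_b$,
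\[
\sup_{P\in\mathcal P}P\Bigl(\min_{\lambda\in\Lambda_n}\|\widehat g_{\omega,\lambda}-g_0\|>n^{-r}\Bigr)\to1 .
\]

(b) Let Assumption \ref{as:kernel} hold and $J=n^{r_b/s}$. With $\lambda=J^{-2s-2a-2b}$, the estimator $\widehat g_{\omega,\lambda}$ attains the exponent $r_b$.
\end{theorem}

A fixed kernel suffers from a second effect. It puts a weight of order one on some smooth function of $W$ that is uncorrelated with every function of $Z$, and a weight of only $J^{-2b}$ on the useful instruments at frequency $J$. The sample correlations of the useless function with $\varepsilon$ and with functions of $Z$ multiply, and produce an error of order $J^{2a+2b+1/2}/n$.

Comparing exponents gives the following.

\begin{corollary}
Let Assumption \ref{as:design} hold.

(a) If $p\le s$, the one-step estimator attains $r_*$ with any Mat\'ern kernel such that $p/2<b\le(2s+1)/4$ and a suitable $\lambda$.

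(b) If $p=s+1$, it attains $r_*$ once a bandwidth is added. It does not, for any sequence $\lambda_n$, with a fixed kernel whose spectral density is bounded away from zero near the origin.

(c) If $p\ge s+2$, no estimator of the form (\ref{est}) attains $r_*$.
\end{corollary}

Table \ref{tab} illustrates the size of the losses.

\begin{table}[ht]
\centering
\caption{Exponents for cubic splines and Laplace first-stage errors ($s=a=2$)}\label{tab}
\medskip
\begin{tabular}{l|cccc}
\hline
 & $p=2$ & $p=3$ & $p=4$ & $p=8$\\
\hline
Minimax, $r_*$ & 0.222 & 0.222 & 0.222 & 0.222\\
Best weighting matrix, $\bar r$ & 0.222 & 0.222 & 0.200 & 0.143\\
Supremum over Mat\'ern kernels, $r_{p/2}$ & 0.222 & 0.211 & 0.190 & 0.138\\
Product of Laplace densities, $r_p$ & 0.190 & 0.160 & 0.138 & 0.089\\
\hline
\end{tabular}
\end{table}

\subsection{Choice of the tuning parameters}

In both theorems, the minimum is inside the probability. The lower bounds therefore apply to cross-validation, to Lepski's method, and to any other rule that selects penalties, bandwidths, or numbers of instruments from a grid of size $n^{o(1)}$. The values in the grid are unrestricted. Note also that the optimal penalty in Theorem \ref{th:fixed}(b) satisfies $n\lambda\to0$. It thus lies outside the range $n\lambda\to\infty$ studied by BLL.

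\section{Extension to an estimated index}\label{sec:index}

Theorem \ref{th:all} suggests that the weights should be learned from $Z$. On the first half of the sample, compute
\[
\widehat\theta=\operatorname{Re}\frac{\sum_iW_ie^{2\pi\ii Z_i}}{2\pi\ii\sum_ie^{2\pi\ii Z_i}} .
\]
On the second half, compute the one-step estimator with the scalar instrument $\widehat\theta^\top W/|\widehat\theta|$, the kernel $e^{-|w|}$, and $\lambda=J^{-2s-2a-2}$, where $J=n^{r_*/s}$. Call it $\widetilde g$.

\begin{theorem}\label{th:index}
Under Assumption \ref{as:design}, $\widetilde g$ attains the exponent $r_*$ for every $p$, and no estimator attains a larger exponent.
\end{theorem}

The second assertion is the usual lower bound, see Chen and Reiss (2011). The first one shows that $r_*$ is the right benchmark even though $\theta$ is unknown. This is the only purpose of $\widetilde g$, which relies on the form of the first stage.

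\section{Concluding remarks}\label{sec:end}

A weighting of the residuals that is chosen without looking at the regressor pays for the dimension of the instruments, whether or not it is presented as a first stage. We have proved this for a linear index. The lower bounds carry over to any model that contains ours, while the upper bounds are specific to it.

Several questions remain. Our lower bounds determine exponents, and leave room for factors $n^{o(1)}$. They are worst cases over all errors with bounded conditional variance, and Theorem \ref{th:all} could change if $E[\varepsilon|Z]$ were known to be smooth. We have not found the exact rate for very smooth kernels such as the Gaussian one. Finally, our class excludes sieve restrictions on $g$, and jackknifed criteria whose matrix is not positive semidefinite.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
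\item Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.
\item Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.
\item Beyhum, J., E. Lapenta, and P. Lavergne (2023). One-step smoothing splines instrumental regression. arXiv:2307.14867.
\item Bibaut, A., N. Kallus, and A. Lal (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics} 20, 105--134.
\item Blundell, R., X. Chen, and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. \emph{Econometrica} 75, 1613--1669.
\item Carrasco, M. (2012). A regularization approach to the many instruments problem. \emph{Journal of Econometrics} 170, 383--398.
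\item Chen, X. and T. M. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quantitative Economics} 9, 39--84.
\item Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 497--521.
\item Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics} 34, 251--270.
\item Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011). Nonparametric instrumental regression. \emph{Econometrica} 79, 1541--1565.
\item Florens, J.-P. and E. Lapenta (2022). Partly linear instrumental variables regressions without smoothing on the instruments. arXiv:2212.11012.
\item Gagliardini, P. and O. Scaillet (2012). Tikhonov regularization for nonparametric instrumental variable estimators. \emph{Journal of Econometrics} 167, 61--75.
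\item Girard, L. and E. Lapenta (2026). Average marginal effects in one-step partially linear instrumental regressions. arXiv:2604.11393.
\item Hall, P. and J. L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Annals of Statistics} 33, 2904--2929.
\item Kim, J., D. Meunier, A. Gretton, T. Suzuki, and Z. Li (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.
\item Meunier, D., Z. Li, T. Christensen, and A. Gretton (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
\item Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \emph{Econometrica} 27, 575--595.
\item Newey, W. K. and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.
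\item Zhang, R., M. Imaizumi, B. Sch\"olkopf, and K. Muandet (2023). Instrumental variable regression via kernel maximum moment loss. \emph{Journal of Causal Inference} 11.
\end{list}}

\appendix

\section{Proof of Theorem \ref{th:all}(a)}\label{app:A}

We first set the notation. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$, $\theta$, or $\Omega$. Frequencies are rounded to integers without mention. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. For $N\ge1$, let $\tn{g}_N^2=\|g\|^2+N^{-2s}\sn{g}^2$.

Let $h_{2k-1}(z)=\sqrt2\cos(2\pi kz)$, $h_{2k}(z)=\sqrt2\sin(2\pi kz)$, and $\ell_j=\sn{h_j}^2\asymp j^{2s}$. By the Fourier expansion of $g^{(s)}$, each $g\in\G$ is the sum of a polynomial of degree at most $s$ and of $\sum_jc_j(g)h_j$, where
\begin{equation}\label{coef}
\ell_jc_j(g)=\langle g^{(s)},h_j^{(s)}\rangle,\qquad \sum_j\ell_jc_j(g)^2\le\sn{g}^2 .
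\end{equation}
The sequences $(c_j(g))_j$ and $(\langle g,h_j\rangle)_j$ differ by an element of a fixed space of dimension at most $s$.

Define the vectors $x(g)=(g(Z_i))_i$, $m(g)=(E[g(Z_i)|W_i])_i$, and $v(g)=x(g)-m(g)$. We write $x_j,m_j,v_j$ when $g=h_j$. Given $\theta$ and the instruments, the entries of $v(g)$ are independent and centered. Their variances are at most $C\|g\|^2$, and at least $c\|g\|^2$ if $\int g=0$. In particular, for a matrix $B$ that is fixed under this conditioning, $|Bv(g)|^2$ has mean at most $C\|B\|_{HS}^2\|g\|^2$.

For a response vector $y\in\R^n$, let $Sy$ be the solution of (\ref{est}) and $R(y)$ the minimal value. The first-order condition is
\begin{equation}\label{foc}
\langle(Sy)^{(s)},h^{(s)}\rangle=x(h)^\top\Omega\,\bigl(y-x(Sy)\bigr),\qquad h\in\G .
\end{equation}
The map $R$ is a nonnegative quadratic form that increases with $\Omega$. Both sides of (\ref{foc}) equal the associated bilinear form $R(x(h),y)$. Comparison with $g=0$ and with $g=h$ gives
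\begin{equation}\label{basic}
\sn{Sy}^2\le R(y)\le y^\top\Omega y,\qquad R(x(h))\le\sn{h}^2 .
\end{equation}
We measure the degrees of freedom used in a range of frequencies by
\[
\df(N,N')=\sum_{N<j\le N'}R(x_j)/\ell_j .
\]

For $D>0$, let $\tau(D)=\inf\{\tau>0:\tr\Omega(\Omega+\tau I)^{-1}\le D\}$. This function is continuous, nonincreasing, and zero for $D\ge n$. Let $A_D=\Omega(\Omega+\tau(D)I)^{-1}$, or the projection onto the range of $\Omega$ if $\tau(D)=0$. With $A=A_D$ and $\tau=\tau(D)$,
\begin{equation}\label{ridge}
0\preceq A\preceq I,\qquad \Omega(I-A)=\tau A,\qquad (I-A)\Omega(I-A)\preceq\tau A\preceq\Omega .
\end{equation}
Moreover $\tr A\le D$, with equality if $\tau>0$. Finally, let
\[
\rho(N)=N^{-2a}(1+nN^{-p}).
\]

The proof has four steps. Step 1 reduces the claim to a lower bound on a norm of $S$. Step 2 treats $r>r_*$. Step 3 selects a frequency and a part of the spectrum of $\Omega$, and Step 4 exhibits the many-instruments bias there. Lemmas \ref{lm:elem} to \ref{lm:df} are in Appendix \ref{app:D}.

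\medskip\noindent\textbf{Step 1.} From now on, $\theta$ is uniform on $\Theta$ and independent of the $(W_i,V_i)$'s. View $S$ as a map from $\R^n$ to $L^2[0,1]$, and let
\[
\EE^2=\|S\|_{HS}^2+\sum_{j\le n^2}\Bigl(j^{-1}\|Sv_j\|^2+j^{-2s-1}\|Sx_j-h_j\|^2\Bigr).
\]
Draw independent standard normal coefficients $\xi_j,\xi_j'$, and set
\[
g_0=\frac1{\log n}\sum_{j\le n^2}\frac{\xi_jh_j}{j^{s+1/2}},\qquad
\varepsilon_i=\frac1{\log n}\Bigl(G_i+\sum_{j\le n^2}\frac{\xi_j'}{\sqrt j}\bigl(h_j(Z_i)-E[h_j(Z_i)|W_i]\bigr)\Bigr),
\]
where the $G_i$'s are further independent standard normals. Given $(\theta,\xi,\xi')$, the data are a random sample. Their law belongs to $\mathcal P$ with probability tending to one.

Given $\theta$ and the $(Z_i,W_i)$'s, $\widehat g_\Omega-g_0$ is a centered Gaussian element of $L^2$ with mean squared norm $\EE^2/\log^2n$. A centered Gaussian element $X$ with $E\|X\|^2=1$ satisfies
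\[
P(\|X\|\le t)\le e\,Ee^{-\|X\|^2/t^2}\le e(1+2/t^2)^{-1/2}\le2t .
\]
If $\EE>n^{-r}$ and $r'>r$, the error is thus below $n^{-r'}$ with conditional probability at most $2n^{r-r'}\log n$. By a union bound over $\mathcal O_n$, it suffices to prove that for each $r\in(\bar r,1/2)$ there is $\gamma>0$ such that, uniformly in $\Omega$,
\begin{equation}\label{goal}
P(\EE\le\delta)=O(n^{-\gamma}),\qquad\text{where }\delta=n^{-r}.
\end{equation}

We reason on the event $\{\EE\le\delta\}$ and look for a contradiction. We freely discard events of probability $O(n^{-\gamma})$ for some $\gamma>0$. We write $X\prec X'$ if, for each $\gamma'>0$, $X\le n^{\gamma'}X'$ outside such an event. By Markov's inequality, a nonnegative variable is $\prec$ its conditional mean.

\medskip\noindent\textbf{Step 2.} Let $\nu>0$ be small, with $1/\nu$ an integer, and let $J=\delta^{-1/s}n^{-\nu}$. Then
\begin{equation}\label{bias}
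\sum_{J<j\le2J}\|Sx_j-h_j\|^2\lesssim J^{2s+1}\delta^2=o(J).
\end{equation}
Since $|m_j|^2\lesssim nj^{-2a}$ by (\ref{diag}), it follows that
\[
J/2\le\sum_{J<j\le2J}\langle h_j,Sv_j+Sm_j\rangle\lesssim J\delta+\delta\,(nJ^{1-2a})^{1/2}.
\]
Hence $J^{2a+1}\lesssim n\delta^2$, which is false if $r>r_*$ and $\nu$ is small.

We may therefore assume that $r>s/(s+2a+p)$. There is then $\eta>0$ such that, for all small $\nu$ and large $n$,
\begin{equation}\label{margin}
\delta\,\bigl(1+\rho(J)\bigr)\le n^{-\eta}.
\end{equation}
We take $\nu$ small relative to $\eta$. We write $X\lessapprox X'$ for $X\prec n^{C\nu}X'$, with $C$ independent of $\nu$.

\medskip\noindent\textbf{Step 3.} Let $D_0$ be the smallest $D\ge Jn^\nu$ such that $\tau(D)\le D^{2s-1}$, and let $N_0=D_0n^{-\nu}$. Either $N_0=J$, or $\tau(D_0)=D_0^{2s-1}$. By Lemma \ref{lm:df}(b) in the first case and Lemma \ref{lm:df}(c) in the second,
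\[
\df(N_0/8,D_0\delta^{-1/2})\ge N_0/10 .
\]
Lemma \ref{lm:df}(a) then gives, for any $D$ that depends only on the instruments,
\begin{equation}\label{star}
N_0\prec\bigl(\delta^2+\tau(D)N_0^{1-2s}\bigr)\,D\,\rho(N_0).
\end{equation}
Take $D=D_0n^\nu$. By (\ref{margin}), the term in $\delta^2$ is negligible, so that
\begin{equation}\label{taurange}
n^\eta\delta N_0^{2s-1}\lessapprox\tau(D_0n^\nu)\le\tau(D_0)\lessapprox N_0^{2s-1}.
\end{equation}
Thus $\tau$ decreases by a factor at most $n$ on $[D_0,D_0n^\nu]$. Divide this interval into $1/\nu$ intervals whose endpoints have ratio $n^{\nu^2}$. Let $[D_1,D]$ be the one on which the relative decrease of $\tau$ is smallest. Then $\tau(D_1)\le n^\nu\tau(D)$. Set
\[
N=\sqrt{D_1D},\qquad \tau=\tau(D)>0,\qquad A=A_D,\qquad \bar\rho=1+\rho(N).
\]
All these quantities depend only on the instruments.

At most $2D_1$ eigenvalues of $\Omega$ exceed $\tau(D_1)$. Let $\mathcal U$ be the span of their eigenvectors. On $\mathcal U^\perp$ we have $\Omega\preceq2\tau(D_1)A$. Hence
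\begin{equation}\label{tail}
|y^\top\Omega y'|\le2n^\nu\tau\,|A^{1/2}y|\,|A^{1/2}y'|,\qquad y\perp\mathcal U,\ y'\in\R^n .
\end{equation}

\medskip\noindent\textbf{Step 4.} Let $\mathcal B=\operatorname{span}\{h_j:N<j\le2N\}$, and let $\Pi$ be the orthogonal projection onto $\{Am(h):h\in\mathcal B\}$. Let $B=I-(I-A)(I-\Pi)$, so that $\|B\|_{HS}^2\lesssim D$. For $h\in\mathcal B$, define
\[
y=(I-B)v(h),\qquad g=Sy .
\]
Both are linear in $h$. By Lemma \ref{lm:noise}, on a subspace of $\mathcal B$ of dimension at least $N/2$, all $h$ with $\|h\|=1$ satisfy
\begin{equation}\label{nagar}
x(h)^\top\Omega y\ge c\tau D,\qquad \sn{g}^2\le y^\top\Omega y\prec\tau D\lessapprox N^{2s}.
\end{equation}
Here we used (\ref{basic}), (\ref{ridge}), and (\ref{taurange}).

Let $N'=N\delta^{-1/2}$. Each of the following properties holds for all $h$ in a subspace of $\mathcal B$ of codimension at most $N/20$:
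\begin{enumerate}\itemsep=0pt
\item[(i)] $x(h)\perp\mathcal U$;
\item[(ii)] $g$ has no polynomial part, and $c_j(g)=0$ for $j\le N/40$;
\item[(iii)] $\|Sv(h)\|\lesssim\delta\|h\|$;
\item[(iv)] $|Bv(h)|^2\prec D\|h\|^2$;
\item[(v)] $\|SBv(h)\|\lesssim\delta N^{-1/2}|Bv(h)|$;
\item[(vi)] $|A^{1/2}x(h)|^2\prec D\bar\rho\,\|h\|^2$;
\item[(vii)] if (ii) holds, $|A^{1/2}m(g)|^2\prec D\bar\rho\,\|g\|^2$;
\item[(viii)] $|A^{1/2}v(g)|^2\prec(DN'/N)\,\tn{g}_{N'}^2$.
\end{enumerate}
For (i) and (ii), count the constraints. The others follow from Lemma \ref{lm:elem}(a), since taking a preimage does not increase codimension. The required Hilbert--Schmidt bounds come from $\EE\le\delta$ for (iii) and (v), from the second moments of $v_j$ for (iv) and (vi), from Lemma \ref{lm:signal} for (vi) and (vii), and from Lemma \ref{lm:elem}(b) for (viii).

Since $8N/20<N/2$, some $h$ with $\|h\|=1$ satisfies (\ref{nagar}) and all of (i)--(viii). For this $h$, (iii)--(v) give $\|g\|\lessapprox\delta$. Then (\ref{nagar}) and $s\ge2$ give $\tn{g}_{N'}\lessapprox\delta$, and (vii)--(viii) give
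\[
|A^{1/2}x(g)|\lessapprox N^{1/2}\bigl(\bar\rho^{1/2}\delta+\delta^{3/4}\bigr).
\]
By (ii), $|\langle g^{(s)},h^{(s)}\rangle|\lesssim N^{2s}\|g\|$. We now use (\ref{foc}), and bound its last term by (\ref{tail}), (i), and (vi):
\[
c\tau D\le x(h)^\top\Omega y=\langle g^{(s)},h^{(s)}\rangle+x(h)^\top\Omega x(g)
\lessapprox N^{2s}\delta+\tau N\bigl(\bar\rho\delta+\bar\rho^{1/2}\delta^{3/4}\bigr).
\]
Divide by $\tau N$. By (\ref{taurange}) and (\ref{margin}), we obtain $1\lessapprox n^{-\eta/2}$. This is a contradiction for small $\nu$, and (\ref{goal}) follows. \hfill$\square$

\section{Proof of Theorem \ref{th:fixed}(a)}\label{app:B}

Let $\HH$ be the reproducing kernel Hilbert space of $\omega$, complexified when needed. Define
\[
\T g=E[g(Z)\omega(\cdot-W)],\qquad \widehat\T g=\frac1n\sum_ig(Z_i)\omega(\cdot-W_i),\qquad
\kappa_k=\int e^{-|t+2\pi k\theta|^2/4}\,d\mu(t).
\]
By (\ref{diag}), $\T$ maps $e^{2\pi\ii kz}$ to $q_kf_k$, where $f_k=E[e^{2\pi\ii k\theta^\top W}\omega(\cdot-W)]$. Since $W$ is Gaussian,
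\begin{equation}\label{gram}
\|f_k\|_\infty\le\kappa_k,\qquad
\langle f_k,f_l\rangle_\HH=\int e^{-(|t+2\pi k\theta|^2+|t+2\pi l\theta|^2)/2}\,d\mu(t)\le\min(\kappa_k,\kappa_l)\,e^{-c(k-l)^2}.
\end{equation}
Under Assumption \ref{as:kernel}, $\kappa_k\asymp\mu(2\pi k\theta)$. For any $\mu$, Fubini's theorem shows that the mean of $\kappa_k$ over $\theta$ is $O(|k|^{-p})$. In both cases of the theorem, this mean is thus $O(|k|^{-2b})$.

If $b\le(2s+1)/4$, then $r_b=r_*$ and Theorem \ref{th:all}(a) applies. Assume that $b>(2s+1)/4$. Take $r$ slightly larger than $r_b$, and let $\delta=n^{-r}$. By Step 1 of Appendix \ref{app:A}, we need to show that $\EE>\delta$ for all $\lambda\in\Lambda_n$ with probability tending to one. We keep the conventions of that step. We may now also discard events of probability $o(1)$ that do not depend on $\lambda$.

Step 1 constructs a useless instrument. Step 2 treats the penalties for which its moment is not fitted, and Step 3 the smaller ones.

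\medskip\noindent\textbf{Step 1.} Let $\theta^\perp$ be a unit vector orthogonal to $\theta$. Let $\psi_0\ne0$ be a real radial function whose Fourier transform is smooth and supported in a small ball around the origin. Set $\psi(w)=(w^\top\theta^\perp)\psi_0(w)$, scaled so that $E\psi^2(W)=1$. Then $\|\psi\|_\HH\le C$, since the density of $\mu$ is bounded below on that ball. By reflection in the direction $\theta^\perp$, $E[\psi(W)g(Z)]=0$ for all $g$.

Let $u=n^{-1/2}(\psi(W_i))_i$, so that $|u|\le C$ and $|u|\to1$ in probability. By the reproducing property,
\begin{equation}\label{fit}
|u^\top y|\le C\,(n\lambda\,y^\top\Omega y)^{1/2},\qquad y\in\R^n .
\end{equation}
Set $N=\delta^{-2}n^{-\nu}$ and $N'=Nn^{\nu/2}$. If
\begin{equation}\label{small}
\|g\|\prec\delta\quad\text{and}\quad\sn{g}^2\prec n^\nu N^{2s-1},
\end{equation}
then $\sqrt{N'}\,\tn{g}_{N'}\prec n^{-\nu/4}$. Lemma \ref{lm:elem}(b), applied to $g\mapsto u^\top x(g)$, then gives $|u^\top x(g)|\prec n^{-\nu/4}$.

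\medskip\noindent\textbf{Step 2.} Suppose that $n\lambda N^{2s-1}\ge n^{-\nu}$. Let
\[
g=Su,\qquad \varphi=n^{-1/2}\sum_i\bigl(u_i-g(Z_i)\bigr)\omega(\cdot-W_i).
\]
We have $R(u)\le|u|^2\tr\Omega\lesssim1/(n\lambda)$. Hence $g$ satisfies (\ref{small}), and
\begin{equation}\label{phi}
\|\varphi\|_\HH^2\le n\lambda R(u)\le C,\qquad \langle\varphi,\psi\rangle_\HH=|u|^2-u^\top x(g)\ge1/2 .
\end{equation}

Let $J=\delta^{-1/s}n^{-\nu}$. Let $I$ be the set of $j\in(J,2J]$ for which $\kappa_{\lceil j/2\rceil}$ is at most twice its average over this range. It has at least $J/2$ elements, and the average is $\prec J^{-2b}$. Write $\mathbb G_n$ for $\sqrt n$ times the centered empirical mean. Equation (\ref{foc}) with $h=h_j$ can be written as
\begin{equation}\label{foc2}
\mathbb G_n[h_j\varphi]=n\lambda\ell_jc_j(g)+n\langle\T g,\T h_j\rangle_\HH+\sqrt n\,\mathbb G_n[g\,\T h_j]-\sum_iu_i(\T h_j)(W_i),
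\end{equation}
where $h_j$ and $g$ are evaluated at $Z$, and $\varphi$ and $\T h_j$ at $W$.

We first bound the left side from below. We have $\mathbb G_n[h_j\varphi]=\langle\zeta_j,\varphi\rangle_\HH$ with $\zeta_j=\sqrt n(\widehat\T-\T)h_j$. The matrix $(E\langle\zeta_j,\zeta_k\rangle_\HH)_{j,k}$ has bounded operator norm. Separating the diagonal and off-diagonal terms in the sum over pairs of observations, we find that $|I|^{-1}\sum_{j\in I}\zeta_j\otimes\zeta_j$ has variance $O(n^{-1}+J^{-1})$ in Hilbert--Schmidt norm. Its mean, as a quadratic form at a fixed $\varphi$, is at least $cE\varphi^2(W)$.

Now $E\varphi^2(W)$ is bounded away from zero over all $\varphi$ and $\theta^\perp$ that satisfy the two bounds in (\ref{phi}). Otherwise, a weak limit in $\HH$ would vanish everywhere and still have inner product at least $1/2$ with some $\psi$. The vector $(\mathbb G_n[h_j\varphi])_{j\in I}$ thus has norm at least $c\sqrt J$. Its projection onto a space of dimension $s$ that depends only on $\theta$ is $O_p(1)$, uniformly over bounded $\varphi$. After projecting out such a space, we may replace $c_j(g)$ by $\langle g,h_j\rangle$ in (\ref{foc2}).

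We next bound the right side in $\ell^2(I)$. By Lemma \ref{lm:df}(b), (\ref{basic}), and (\ref{gram}),
\[
J/2\le\sum_{J<j\le2J}\frac{\|\widehat\T h_j\|_\HH^2}{\lambda\ell_j}\prec\frac{J\,(J^{-2a-2b}+n^{-1})}{\lambda J^{2s}} .
\]
Since $J^{2a+2b}\le n$ for $r$ close to $r_b$, this gives $\lambda J^{2s}\prec J^{-2a-2b}$. The first term of (\ref{foc2}) is therefore $\prec nJ^{-2a-2b}\delta$. The same holds for the second one, by (\ref{gram}) and the Schur test. For $j\in I$, we have $\|\T h_j\|_\infty\prec J^{-a-2b}$. The last two terms are then $\prec\sqrt{nJ}\,J^{-a-2b}$, where the third is handled by Lemma \ref{lm:elem}(b) and $\sqrt{N'}\tn{g}_{N'}\prec1$. Altogether,
\[
1\prec nJ^{-2a-2b-s-1/2}+\sqrt n\,J^{-a-2b}.
\]
Since $r>r_b$, for small $\nu$ the first term is at most $n^{-\gamma}$ for some $\gamma>0$. The second is then at most $n^{-\gamma/2}J^{(2s+1)/4-b}\le n^{-\gamma/2}$. This is a contradiction.

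\medskip\noindent\textbf{Step 3.} Suppose that $n\lambda N^{2s-1}<n^{-\nu}$. From $r>4/(4a+4b+5)$, $b\le2p$, and $a>1/2$, we get $2r(2a+p)>1$. Hence $\rho(Nn^{-\nu})\le n^{-\eta}$ for some $\eta>0$ and all small $\nu$.

We claim that $\tau(N)\le N^{2s-1}$. If not, $\tau(D_0)=D_0^{2s-1}$ for some $D_0>N$. Lemma \ref{lm:df}(a) and (c) then give (\ref{star}) with $N_0=D_0n^{-\nu}$. Taking $D=D_0$ yields $1\lessapprox n^{-\eta}$, which is false.

Now define
\[
h=\frac1N\sum_{N<j\le2N}(u^\top v_j)\,h_j .
\]
Given $\theta$ and the instruments, its coefficients are centered with covariance at most $CN^{-2}I$. With $A=A_N$, this and Lemma \ref{lm:signal} give
\[
\|h\|^2\prec N^{-1},\qquad \sn{h}^2\prec N^{2s-1},\qquad m(h)^\top Am(h)\prec\rho(N)\le1 .
\]
Similarly, $u^\top m(h)=o_p(1)$, because $E(u^\top m_j)^2\le C$. The variable $u^\top v(h)=N^{-1}\sum_j(u^\top v_j)^2$ has conditional mean at least $c|u|^2$ and conditional variance $O(n^{-1}+N^{-1})$. Therefore
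\begin{equation}\label{seen}
u^\top x(h)\ge c .
\end{equation}

Let $g=Sx(h)$. By (\ref{basic}) and (\ref{fit}), $\sn{g}^2\prec N^{2s-1}$ and $|u^\top x(h-g)|\prec n^{-\nu/2}$. Split $g=g_1+g_2$, where
\[
g_1=S\bigl(v(h)+Am(h)\bigr),\qquad g_2=Sy,\qquad y=(I-A)m(h).
\]
By (\ref{ridge}), $y^\top\Omega y\prec N^{2s-1}$. By (\ref{basic}), both $\sn{g_2}^2$ and $x(g_2)^\top\Omega x(g_2)$ are at most $4y^\top\Omega y$. So (\ref{fit}) gives $|u^\top x(g_2)|\prec n^{-\nu/2}$. Finally, $\EE\le\delta$ gives
\[
\|g_1\|\lesssim\sqrt N\,\delta\|h\|+\delta|Am(h)|\prec\delta .
\]
Thus $g_1$ satisfies (\ref{small}), and $|u^\top x(g_1)|\prec n^{-\nu/4}$. Adding the three bounds contradicts (\ref{seen}). \hfill$\square$

\section{Proofs of the upper bounds and of Theorem \ref{th:index}}\label{app:C}

\noindent\textbf{Proof of Theorems \ref{th:all}(b) and \ref{th:fixed}(b).} We treat both cases together, with the notation of Appendix \ref{app:B} applied to the kernel in use. Here $\theta$ is fixed. The spectral density $J^{-p}\mu(\cdot/J)$ of $\omega(J\,\cdot)$ satisfies the first inequality of Assumption \ref{as:kernel} uniformly in $J$. Hence $\kappa_k\asymp(1+|k|)^{-2b}$ for the fixed kernel, and $\kappa_k\asymp J^{-p}(1+|k|/J)^{-2b}$ with the bandwidth. In both cases,
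\[
\min_{|k|\le J}\kappa_k\gtrsim\kappa_J,\qquad \sum_{|k|>J}\kappa_k\lesssim J\kappa_J,\qquad \kappa_l/\kappa_k\lesssim(1+|k-l|)^C .
\]
With $\sigma^2=\kappa_JJ^{-2a}$, we also have $\lambda\asymp\sigma^2J^{-2s}$ and $J/n=o(\sigma^2)$.

\medskip\noindent\textbf{Step 1.} We show that
\begin{equation}\label{riesz}
\Bigl\|\sum_k\alpha_kf_k\Bigr\|_\HH^2\asymp\sum_k\kappa_k|\alpha_k|^2 .
\end{equation}
The upper bound follows from (\ref{gram}). For the lower bound, take a smooth compactly supported $\chi_1$ with $\sum_{l\in\mathbb Z}\chi_1(\cdot+l)=1$. Divide $\chi_1(\theta^\top w)$ by the density of $\theta^\top W$ at $\theta^\top w$, and multiply by a smooth compactly supported function, with mean one, of the coordinates orthogonal to $\theta$. The result $\chi$ satisfies $E[\chi(W)e^{2\pi\ii k\theta^\top W}]=\mathbf 1\{k=0\}$.

The functions $\chi(w)e^{2\pi\ii l\theta^\top w}$ are then biorthogonal to the $f_k$'s. The squared norm in $\HH$ is a multiple of the integral of the squared modulus of the Fourier transform, divided by the spectral density. As the Fourier transform of $\chi$ decays rapidly, a combination of these functions with coefficients $\beta_l$ has squared norm $\lesssim\sum_l|\beta_l|^2/\kappa_l$. This gives (\ref{riesz}) by duality.

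From (\ref{riesz}) and Lemma \ref{lm:elem}(c), $\sigma^2\tn{g}_J^2\lesssim\|\T g\|_\HH^2+\lambda\sn{g}^2$. Let $\Delta=\widehat\T-\T$. By Lemma \ref{lm:elem}(b), uniformly in $g$,
\begin{equation}\label{delta}
\|\Delta g\|_\HH\le O_p\bigl(\sqrt{J/n}\bigr)\tn{g}_J=o_p(\sigma)\tn{g}_J .
\end{equation}
Hence, with probability tending to one,
\begin{equation}\label{coercive}
\sigma^2\tn{g}_J^2\lesssim\|\widehat\T g\|_\HH^2+\lambda\sn{g}^2\qquad\text{for all }g\in\G .
\end{equation}

\medskip\noindent\textbf{Step 2.} Let $\xi=n^{-1}\sum_i\varepsilon_i\omega(\cdot-W_i)$. Write $\xi=\xi_\parallel+\xi_\perp$, where $\xi_\parallel=\sum_k\alpha_kf_k$ is the projection of $\xi$ onto the closed span of the $f_k$'s.

The Gram matrix of the $f_k/\sqrt{\kappa_k}$ has a bounded inverse by (\ref{riesz}), and entries at most $e^{-c(k-l)^2}$. Conjugating it by the diagonal matrix $(e^{\gamma k})$ changes it by $O(|\gamma|)$ in operator norm. As in Combes and Thomas (1973), the entries of its inverse are therefore $O(e^{-c|k-l|})$. By (\ref{gram}), the dual system $(f_k^*)$ in the closed span satisfies
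\[
\|f_k^*\|_\infty\lesssim\sum_l(\kappa_k\kappa_l)^{-1/2}e^{-c|k-l|}\kappa_l\lesssim1 .
\]
Since $\alpha_k=\langle\xi,f_k^*\rangle_\HH$, we get $E|\alpha_k|^2\lesssim1/n$. The real function $h(z)=\sum_{|k|\le J}\alpha_kq_k^{-1}e^{2\pi\ii kz}$ thus satisfies
\begin{equation}\label{oracle}
\tn{h}_J=O_p\bigl(J^{a+1/2}/\sqrt n\bigr),\qquad \|\xi_\parallel-\T h\|_\HH=O_p\bigl(\sigma J^{a+1/2}/\sqrt n\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $\beta=\sup_g|\langle\Delta g,\xi_\perp\rangle_\HH|/\tn{g}_J$. For the fixed kernel, (\ref{delta}) gives $\beta=O_p(\sqrt J/n)$.

With the bandwidth, we claim that $\beta=O_p(1/n)$. First, $\|\xi_\parallel\|_\HH^2=O_p(J^{1-p}/n)$. By (\ref{delta}) and $p\ge2$, we may replace $\xi_\perp$ by $\xi$. Next,
\[
\langle\Delta g,\xi\rangle_\HH=\frac1{n^2}\sum_{i,l}\varepsilon_l\bigl\{g(Z_i)\,\omega(J(W_i-W_l))-(\T g)(W_l)\bigr\}.
\]
Its mean is $E[\varepsilon g(Z)]/n=O(\|g\|/n)$. If $|g|\le1$, the diagonal part has variance $O(n^{-3})$. The rest is a degenerate U-statistic with variance $O(n^{-2}J^{-p})$, because $\omega$ is square integrable. Lemma \ref{lm:elem}(b), applied to the centered functional, proves the claim.

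\medskip\noindent\textbf{Step 4.} Let $d=\widehat g-g_0-h$. The first-order condition in the direction $d$, together with $\langle\T d,\xi_\perp\rangle_\HH=0$, gives
\[
\|\widehat\T d\|_\HH^2+\lambda\sn{d}^2=\langle\Delta d,\xi_\perp\rangle_\HH+\langle\widehat\T d,\xi_\parallel-\T h-\Delta h\rangle_\HH-\lambda\langle d^{(s)},g_0^{(s)}+h^{(s)}\rangle .
\]
The Cauchy--Schwarz inequality and (\ref{delta})--(\ref{oracle}) yield
\[
\tn{\widehat g-g_0}_J=O_p\Bigl(J^{-s}+\frac{J^{a+1/2}}{\sqrt n}+\frac\beta{\sigma^2}\Bigr).
\]
The last term is $O_p(J^{2a+2b+1/2}/n)$ for the fixed kernel, and $O_p(J^{2a+p}/n)$ with the bandwidth. For the stated choices of $J$, all three terms are $O_p(J^{-s})$. All bounds are uniform over $\mathcal P$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:index}.} The proof above for a fixed kernel is also valid for $p=1$. It uses the law of $V$ only through the bound $|q_k|\gtrsim(1+|k|)^{-a}$ for $|k|\le J$.

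Gaussian integration by parts gives $E[We^{2\pi\ii Z}]=2\pi\ii\theta E[e^{2\pi\ii Z}]$, and the last expectation is bounded away from zero. Hence $\widehat\theta-\theta=O_p(n^{-1/2})$. Condition on the first half of the sample, and let $\theta'$ be the projection of $\theta$ on $\widehat\theta$. Then $Z=(\theta'^\top W+V')\bmod1$, where $V'=V+(\theta-\theta')^\top W$ is independent of the scalar instrument. The coefficients of $V'$ are $q_k\exp(-2\pi^2k^2|\theta-\theta'|^2)$. They are equivalent to $q_k$ for $|k|\le J$, since $J=o(\sqrt n)$. The kernel $e^{-|w|}$ has $b=1\le(2s+1)/4$, so $\widetilde g$ attains $r_*$.

For the lower bound, fix $\theta$ and let $Y=E[g_0(Z)|W]+G/2$, with $G$ an independent standard normal. Take $g_0=cJ^{-s-1/2}\sum_{J<j\le2J}\pm h_j$. For small $c$, these laws belong to $\mathcal P$. By (\ref{diag}), the Kullback--Leibler divergences between the samples are $O(c^2nJ^{-2s-2a})=O(c^2J)$. The Varshamov--Gilbert bound and Fano's inequality give the rate $J^{-s}=n^{-r_*}$. \hfill$\square$

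\section{Auxiliary lemmas}\label{app:D}

\begin{lemma}\label{lm:elem}
(a) A Hilbert--Schmidt map $\Phi$ has norm at most $N^{-1/2}\|\Phi\|_{HS}$ on some subspace of codimension at most $N$.

(b) Let $\Phi$ be a random linear map from $C[0,1]$ to a Hilbert space, continuous for the supremum norm, with $E\|\Phi\cos(\pi k\,\cdot)\|^2\le M$ for all $k\ge0$. As a map on $(\G,\tn{\cdot}_N)$, it satisfies $E\|\Phi\|_{HS}^2\lesssim NM$.

(c) If $g\in\G$ has Fourier coefficients $g_k$ and $J$ is large, then $\|g\|^2\lesssim\sum_{|k|\le J}|g_k|^2+J^{-2s}\sn{g}^2$.
\end{lemma}

\noindent\textbf{Proof.} (a) Remove the leading singular vectors.

(b) By interpolation, $\|g\|^2+N^{-2}\|g'\|^2\lesssim\tn{g}_N^2$. The cosines are an orthogonal basis for the norm on the left, and $\sum_k(1+k^2/N^2)^{-1}\lesssim N$.

(c) For $i<s$ and $K\ge1$, interpolation gives $\|g^{(i)}\|_\infty\lesssim K^{i+1/2}\tn{g}_K$. Integrating by parts $s$ times, we get for $K\le J$
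\[
\sum_{|k|>J}|g_k|^2\lesssim(K/J)\tn{g}_K^2+J^{-2s}\sn{g}^2 .
\]
Take $K/J$ equal to a small constant. \hfill$\square$

\medskip
The next lemmas use the conventions of Appendix \ref{app:A}. The quantities $N,N',D\ge1$ may depend on the instruments, but not on $\theta$ or on the $V_i$'s.

\begin{lemma}\label{lm:signal}
$\sum_{j>N}m_j^\top A_Dm_j\prec ND\rho(N)$.
\end{lemma}

\noindent\textbf{Proof.} Let $A=A_D$. By (\ref{diag}), the terms $j=2k-1$ and $j=2k$ add up to
\[
2|q_k|^2\sum_{i,l}A_{il}\,e^{2\pi\ii k\theta^\top(W_i-W_l)}\ge0 .
\]
The density of $\theta$ is at most a constant times the standard Gaussian density. The mean of this expression over $\theta$ is thus $\lesssim k^{-2a}\tr(A\Gamma_k)$, where $\Gamma_k$ has entries $\exp(-2\pi^2k^2|W_i-W_l|^2)$. Since $W$ has a bounded density, Bernstein's inequality shows that all row sums of $\Gamma_k$ are $\lesssim\log n+nk^{-p}$ for all $k\le n$, with probability at least $1-1/n$. By monotonicity, this extends to $k>n$. Hence $\tr(A\Gamma_k)\lesssim D(\log n+nk^{-p})$. Sum over $k>N/2$, using $a>1/2$. \hfill$\square$

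\begin{lemma}\label{lm:noise}
Suppose that $\tau(D)>0$ and $D\ge Nn^\gamma$ for some fixed $\gamma>0$. Let $A=A_D$, and define $\mathcal B$ and $\Pi$ as in Step 4 of Appendix \ref{app:A}. On a subspace of $\mathcal B$ of dimension at least $N/2$,
\[
x(h)^\top A(I-\Pi)v(h)\ge cD\|h\|^2,\qquad |A^{1/2}(I-\Pi)v(h)|^2\prec D\|h\|^2 .
\]
In particular, $D\|h\|^2\prec x(h)^\top Ax(h)$ on this subspace.
\end{lemma}

\noindent\textbf{Proof.} Let $M=A(I-\Pi)$. For $h\in\mathcal B$, we have $m(h)^\top M=0$, so the first form equals $v(h)^\top Mv(h)$. Given $\theta$ and the instruments, its mean is
\[
\sum_iM_{ii}\operatorname{Var}(h(Z_i)|W_i)\ge(cD-CN)\|h\|^2 ,
\]
because $A_{ii}\ge0$, $\tr A=D$, and $\sum_i|(A\Pi)_{ii}|\le\operatorname{rank}\Pi\le N$. Each $v_j^\top Mv_k$ has conditional variance $\lesssim\|M\|_{HS}^2\le D$. The centered matrix of these entries thus has Hilbert--Schmidt norm $\prec N\sqrt D$. By Lemma \ref{lm:elem}(a), its norm is $\prec\sqrt{ND}\le Dn^{-\gamma/2}$ on a subspace of codimension at most $N/4$.

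The map $h\mapsto A^{1/2}(I-\Pi)v(h)$ has squared Hilbert--Schmidt norm $\prec ND$ on $\mathcal B$. This gives the second bound, at the cost of another codimension $N/4$. The last assertion follows from the Cauchy--Schwarz inequality. \hfill$\square$

\begin{lemma}\label{lm:df}
The following hold on $\{\EE\le\delta\}$.

(a) For $N\le N'\le n^2$ and any $D$,
\[
\df(N,N')\prec1+N'\delta+\bigl\{(\delta^2+\tau(D)N^{1-2s})\,ND\rho(N)\bigr\}^{1/2}.
\]

(b) For $J=\delta^{-1/s}n^{-\nu}$, $\df(J,2J)\ge J/2$.

(c) Suppose that $\tau(D)\ge D^{2s-1}$, $D\ge n^{2\nu}$, and $\rho(D)\le1/\delta$. Then $\df(N/8,D\delta^{-1/2})\ge N/10$ for $N=Dn^{-\nu}$.
\end{lemma}

\noindent\textbf{Proof.} Consider the matrix
\[
\mathbf R_{jk}=\frac{R(x_j,x_k)}{\sqrt{\ell_j\ell_k}}=\sqrt{\ell_j/\ell_k}\;c_j(Sx_k).
\]
By (\ref{basic}), $0\preceq\mathbf R\preceq I$. If a matrix between $0$ and $I$ differs from a matrix $M$ by rank at most $s$, its trace is at most $s$ plus the nuclear norm of $M$. To see this, compress both to the kernel of their difference.

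(a) Restrict $\mathbf R$ to a dyadic block of indices $j,k\asymp K$, where $N\le K\le N'$. With $A=A_D$, split $x_k=v_k+Am_k+(I-A)m_k$. In the first two parts, replace $c_j(\cdot)$ by $\langle\cdot,h_j\rangle$, which is a change of rank at most $s$. Use (\ref{coef}), (\ref{basic}), and (\ref{ridge}) for the third part. Up to constants, the three nuclear norms are at most
\[
K\delta,\qquad \delta\Bigl(\sum_km_k^\top Am_k\Bigr)^{1/2},\qquad K^{1/2-s}\Bigl(\tau(D)\sum_km_k^\top Am_k\Bigr)^{1/2}.
\]
Apply Lemma \ref{lm:signal}, and sum over the $O(\log n)$ blocks.

(b) On the block $(J,2J]$, the matrix $I-\mathbf R$ has entries $\sqrt{\ell_j/\ell_k}\,c_j(h_k-Sx_k)$. By (\ref{bias}), its trace is at most $s+o(J)$.

(c) Let $A=A_D$. Since $\Omega\succeq D^{2s-1}A$ and $R$ increases with $\Omega$, it suffices to prove the bound with $D^{2s-1}A$ as the weighting matrix. Let
\[
Q_{jk}=D^{2s-1}x_j^\top Ax_k/\sqrt{\ell_j\ell_k},\qquad j,k\ge1 .
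\]
If $g$ were restricted to have no polynomial part, $\mathbf R$ would equal $Q(I+Q)^{-1}$. Allowing for this part lowers $\mathbf R$ by a nonnegative matrix of rank at most $s+1$. By Lemma \ref{lm:noise} and $D/N=n^\nu$, the matrix $Q$ has at least $N/2$ eigenvalues above one. Hence $\tr\mathbf R\ge N/4-s-1$.

The indices $j\le N/8$ contribute at most $N/8$ to this trace. With $N'=D\delta^{-1/2}$, Lemma \ref{lm:signal} shows that the indices $j>N'$ contribute at most
\[
\sum_{j>N'}Q_{jj}\prec D^{2s}N'^{\,1-2s}\bigl(1+\rho(N')\bigr)\le2D\delta^{s-3/2}\le2Nn^\nu\delta^{1/2}.
\]
This is negligible relative to $N$ for small $\nu$. \hfill$\square$

\end{document}
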